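# A short proof of the interleaving theorem for density landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carlsson and Carlsson attach two finite filtered complexes to a positive sum $f$ of Gaussians with a common scale, and show that their homology is interleaved with that of the superlevel sets of $f$. We give a short, self-contained proof of this theorem that does not use the nerve theorem. The vector of landmark Gaussians, cut off at an explicit threshold, is a homotopy inverse to the barycentric map of the alpha complex, and both homotopies come from straight lines.

## 1 Introduction

Fix points $x_1,\dots,x_N\in\mathbb R^m$, coefficients $c_k>0$ and a scale $h>0$, and let

$$f(x)=\sum_{k=1}^N c_k\,\rho(x,x_k),\qquad \rho(x,y)=\exp\left(-\|x-y\|^2/2h^2\right).$$

We write $L(a)=f^{-1}[e^{-a},\infty)$ for the superlevel sets. Given a cutoff $a_0$ and a number $0<s<1$, Carlsson and Carlsson [3] select Gaussians $g_1,\dots,g_n$ lying below $f$ whose maximum $g$ is at least $sf$ on $L(a_0)$. The regions on which the individual $g_i$ are largest form a power diagram. Its nerve comes with a piecewise linear map $\phi$ to $\mathbb R^m$ and with two filtrations. One is the alpha filtration $X(a)$ determined by $g$. The other, $Y(a)$, consists of the simplices that $\phi$ carries into $L(a)$. Their main result is the following, which we state in full as Theorem 3.1 below.

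**Theorem A** ([3, Theorems A and 3.1]). *The complexes $X$ and $Y$ are finite. With $\epsilon=-\log s$, there are maps*

$$H_*(X(a))\to H_*(Y(a))\to H_*(L(a))\to H_*(X(a+\epsilon)),\qquad a\le a_0,$$

*which form an interleaving.*

The proof in [3] has three inputs. The inequality $g_i\le f$ comes from a calculation for two points on a line, followed by an induction on $N$. A later version of that paper [4], which has a different main theorem, obtains it from a second derivative computation and the Legendre transform. Finiteness comes from Lipschitz estimates. The deepest input is quoted: it is the nerve theorem for closed convex covers of Bauer, Kerber, Roll and Rolle [1, Theorem 3.1], together with its functoriality. The proof of that theorem thickens the cover to an open one with the same nerve, chooses a partition of unity, and builds one of the homotopies by a carrier argument over skeleta.

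Our proof has four steps.

1. The inequality $g_i\le f$ is one application of Jensen's inequality.

2. Finiteness follows from uniform continuity.

3. The nerve theorem is replaced by a formula. Take the vector $(g_1(x),\dots,g_n(x))$, lower its entries by the least amount for which the positive ones span a simplex of $X(a)$, discard the others, and normalize. This map is a homotopy inverse to $\phi$.

4. All the interleaving identities are read from one commutative diagram.

Step 3 is the main point. It needs no thickening, no auxiliary choices, no induction and no general position. The only outside facts used in the whole proof are elementary convexity and compactness, barycentric subdivision, and the homotopy invariance of homology.

### 1.1 Acknowledgements

The constructions and the theorem are those of [3], as is the idea of proving finiteness by separating the selected points. The bound in step 1 is familiar from the mean shift algorithm, where it appears as a bound optimization or EM step [5, 9].

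In step 3, the plan of matching cells with barycentric stars, and the straight-line homotopy in $\mathbb R^m$, come from [1]. The map $\phi$ already appears in [2]. It is classical that a subcomplex is a retract of its open barycentric neighborhood; see [10, §70]. Related results are Edelsbrunner's retraction of a union of balls onto its alpha shape [8], and de Silva's recent short proof of a nerve theorem within a general theory of realizations of posets [7]. What we add is the threshold formula of Lemma 3.3, and its use to produce both the inverse map and the remaining homotopy. We do not know of an earlier appearance of this argument.

## 2 Notation and preliminaries

### 2.1 Gaussian kernels

A *Gaussian* will always mean a function $b\rho(\cdot,z)$ with $b>0$ and the fixed scale $h$. The logarithm of a ratio of two Gaussians is affine, since the quadratic terms cancel. The sets $L(a)$ are compact because $f$ is continuous and tends to zero at infinity. We put $\mathcal A=L(a_0)$ and assume that it is nonempty, as otherwise all the spaces in Theorem A are empty.

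### 2.2 Simplicial complexes

A complex $K$ is a family of nonempty subsets of $\{1,\dots,n\}$ that is closed under passing to nonempty subsets. A *nonface* is a nonempty subset that is not in $K$. For $v\in\mathbb R^n_{\ge0}$ we write

$$\operatorname{supp}(v)=\{i:v_i>0\},\qquad \operatorname{top}(v)=\{i:v_i=\max\nolimits_j v_j\}.$$

The realization $|K|$ is the set of $p\in\mathbb R^n_{\ge0}$ with $\sum_i p_i=1$ and $\operatorname{supp}(p)\in K$.

Let $e_\sigma$ be the barycenter of the closed simplex $|\sigma|$. Barycentric subdivision expresses each $p\in|K|$ uniquely as a convex combination

$$p=\sum_{l=0}^d\lambda_l\,e_{\sigma_l},\qquad \lambda_l>0,\quad \sigma_0\subsetneq\dots\subsetneq\sigma_d\in K. \tag{1}$$

Here $\sigma_0=\operatorname{top}(p)$, because the indices in $\sigma_0$ are exactly those that receive a contribution from every term.

Homology is singular homology with any fixed coefficients. The *persistence maps* of an increasing family of spaces are the maps on homology induced by its inclusions.

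### 2.3 Alpha complexes

Let $g_i=b_i\rho(\cdot,z_i)$ be Gaussians for $1\le i\le n$, and set

$$g=\max_i g_i,\qquad W(a)=g^{-1}[e^{-a},\infty),$$

$$V_i=\{x:g_i(x)=g(x)\},\qquad V_i(a)=V_i\cap W(a).$$

Each $V_i$ is a closed convex polyhedron, being cut out by the affine inequalities $\log(g_i/g_j)\ge0$. These are the cells of the power diagram with weight function

$$\min_i\left(\|x-z_i\|^2-2h^2\log b_i\right)=-2h^2\log g(x).$$

As in [3], the filtration parameter is $-\log g$. The set $V_i(a)$ is the intersection of $V_i$ with the ball $\{g_i\ge e^{-a}\}$, so it is convex, and $W(a)=\bigcup_i V_i(a)$.

**Definition 2.1.** Write $V_\sigma=\bigcap_{i\in\sigma}V_i$. The alpha complex of $g$ and its filtration are

$$X=\{\sigma:V_\sigma\ne\emptyset\},\qquad X(a)=\{\sigma:V_\sigma\cap W(a)\neq\emptyset\}.$$

For $\sigma\in X$, let $q_\sigma$ be the point at which $g$ is largest on $V_\sigma$. It exists and is unique, since for any $i\in\sigma$ it is the point of $V_\sigma$ nearest to $z_i$. Thus

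$$\sigma\in X(a)\iff q_\sigma\in W(a). \tag{2}$$

**Definition 2.2.** The barycentric map $\phi:|X|\to\mathbb R^m$ is the continuous, piecewise linear map sending the point (1) to $\sum_l\lambda_l\,q_{\sigma_l}$.

## 3 The density filtered complexes

### 3.1 Landmark selection

For $y\in\mathbb R^m$, the Gaussian fitted to $f$ at $y$ in [3] is

$$g_y(x)=f(y)\,\frac{\rho(x,z)}{\rho(y,z)},\qquad z=\sum_k t_kx_k,\qquad t_k=\frac{c_k\,\rho(y,x_k)}{f(y)}.$$

The $t_k$ are positive and sum to one. Clearly $g_y(y)=f(y)$, and $g_y(x)$ is continuous in the pair $(x,y)$.

**Lemma 3.1.** *For all $x,y\in\mathbb R^m$ we have $g_y(x)\le f(x)$.*

*Proof.* The function $R(u)=\rho(x,u)/\rho(y,u)$ is the exponential of an affine function of $u$, so it is convex. Therefore

$$g_y(x)=f(y)\,R\Big(\sum_k t_kx_k\Big)\le f(y)\sum_k t_kR(x_k)=\sum_k c_k\,\rho(x,x_k)=f(x).\qquad\square$$

**Algorithm 1.** Start with $n=0$ and $g=0$. While $g(x)<sf(x)$ for some $x\in\mathcal A$, do the following:

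- increase $n$ by one;
- choose any $y_n\in\mathcal A$ with $g(y_n)\le sf(y_n)$;
- set $g_n=g_{y_n}$, and replace $g$ by $\max(g,g_n)$.

**Lemma 3.2.** *Algorithm 1 stops. Its output satisfies $g\le f$ on $\mathbb R^m$ and $sf\le g$ on $\mathcal A$.*

*Proof.* The function $g_y(x)/f(x)$ is uniformly continuous on $\mathcal A\times\mathcal A$ and equals $1$ on the diagonal. So there is a $\delta>0$ such that it exceeds $s$ whenever $\|x-y\|<\delta$. For $i<j$ it is at most $s$ at $(x,y)=(y_j,y_i)$. The $y_j$ are therefore $\delta$-separated points of a compact set, and there are finitely many of them. The two inequalities are Lemma 3.1 and the stopping condition. $\square$

**Remark 3.1.** In [3], the point $y_n$ is a maximizer of $f$ on $\{y\in\mathcal A:g(y)<sf(y)\}$, which is one of the choices allowed above. That set need not be closed, so a maximizer may fail to exist. The weak inequality in Algorithm 1 also allows one to maximize over its closure. Everything below holds for every selection rule.

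### 3.2 An inverse to the barycentric map

For a complex $K$, let

$$\mathcal N(K)=\{v\in\mathbb R^n_{\ge0}\setminus\{0\}:\operatorname{top}(v)\in K\}.$$

This set contains $|K|$, since $\operatorname{top}(p)\subset\operatorname{supp}(p)$ for $p\in|K|$.

**Lemma 3.3.** *There is a continuous map $r:\mathcal N(K)\to|K|$ which fixes $|K|$ pointwise and satisfies $\operatorname{top}(r(v))=\operatorname{top}(v)$.*

*Proof.* Put

$$\theta(v)=\max_{\sigma\text{ a nonface}}\ \min_{i\in\sigma}v_i,\qquad u_i=\max\big(v_i-\theta(v),\,0\big),\qquad r(v)=\frac{u}{\sum_i u_i},$$

with $\theta=0$ if there are no nonfaces. Let $v\in\mathcal N(K)$. No nonface is contained in $\operatorname{top}(v)$, so $\theta(v)<\max_i v_i$. Hence $u\ne0$ and $\operatorname{top}(u)=\operatorname{top}(v)$, and $r$ is well defined and continuous.

The set $\sigma=\operatorname{supp}(u)$ belongs to $K$, for otherwise $\theta(v)\ge\min_{i\in\sigma}v_i>\theta(v)$. So $r(v)\in|K|$. Finally, if $p\in|K|$, then every nonface contains an index at which $p$ vanishes, which gives $\theta(p)=0$ and $r(p)=p$. $\square$

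**Example 3.1.** If $K$ is the boundary of a triangle, then $\theta(v)=\min(v_1,v_2,v_3)$. The map $r$ subtracts the smallest coordinate from all three and rescales.

**Proposition 3.1.** *For any maximum of Gaussians $g$ and any $a\in\mathbb R$, the map $\phi$ restricts to a homotopy equivalence $|X(a)|\to W(a)$.*

*Proof.* Let $G(x)=(g_1(x),\dots,g_n(x))$. By the definition of the cells,

$$i\in\operatorname{top}(G(x))\iff x\in V_i(a)\qquad\text{for }x\in W(a). \tag{3}$$

So $G$ maps $W(a)$ into $\mathcal N(X(a))$. With $r$ given by Lemma 3.3 for $K=X(a)$, we obtain a continuous map

$$\psi=r\circ G:W(a)\to|X(a)|.$$

In the other direction we have

$$i\in\operatorname{top}(p)\implies\phi(p)\in V_i(a)\qquad\text{for }p\in|X(a)|. \tag{4}$$

Indeed, if $p$ is written as in (1), then $i$ lies in every $\sigma_l$. By (2), every $q_{\sigma_l}$ then lies in the convex set $V_i(a)$. In particular, $\phi$ maps $|X(a)|$ into $W(a)$.

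Let $x\in W(a)$, say $x\in V_i(a)$. Then $i\in\operatorname{top}(G(x))=\operatorname{top}(\psi(x))$, so $\phi\psi(x)\in V_i(a)$ by (4). By convexity,

$$(x,t)\mapsto(1-t)\,x+t\,\phi\psi(x)$$

is a homotopy in $W(a)$ from the identity to $\phi\psi$.

Let $p\in|X(a)|$. By (4) and (3), $\operatorname{top}(p)\subset\operatorname{top}(G(\phi(p)))$. The vector $(1-t)p+tG(\phi(p))$ therefore has the same top set as $p$ for $0\le t<1$, and so it lies in $\mathcal N(X(a))$. It also lies there for $t=1$, since $\phi(p)\in W(a)$. Hence

$$(p,t)\mapsto r\big((1-t)\,p+t\,G(\phi(p))\big)$$

is a homotopy in $|X(a)|$ from the identity to $\psi\phi$. $\square$

**Remark 3.2.** The support of $\psi(x)$ is the largest simplex of $X(a)$ of the form $\{i:g_i(x)>c\}$. In de Silva's terminology [6], $x$ is a weak witness for that simplex, with respect to the power distance.

### 3.3 The interleaving

**Definition 3.1** ([3]). The filtered complex $X=\operatorname{DensAlpha}(f,\mathcal A,s)$ is the alpha complex of the output $g$ of Algorithm 1. The filtered complex $Y=\operatorname{SubDens}(f,\mathcal A,s)$ has the same simplices, with

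$$Y(a)=\{\sigma\in X:\phi(|\sigma|)\subset L(a)\}.$$

Equivalently, $\sigma$ enters $Y$ at the maximum value of $-\log(f\circ\phi)$ on $|\sigma|$.

**Theorem 3.1.** *Let $\mathcal A=L(a_0)$, $0<s<1$ and $\epsilon=-\log s$. Then $X$ and $Y$ are finite filtered complexes, and there are maps*

$$H_*(X(a))\xrightarrow{\ \alpha_a\ }H_*(Y(a))\xrightarrow{\ \beta_a\ }H_*(L(a))\xrightarrow{\ \gamma_a\ }H_*(X(a+\epsilon))$$

*which commute with the persistence maps. Here $\alpha_a$ and $\beta_a$ are defined for all $a$, and $\gamma_a$ for $a\le a_0$. For every $a\le a_0$, the compositions*

$$\gamma_a\beta_a\alpha_a,\qquad \alpha_{a+\epsilon}\gamma_a\beta_a,\qquad \beta_{a+\epsilon}\alpha_{a+\epsilon}\gamma_a$$

*are the persistence maps from $a$ to $a+\epsilon$ of $X$, $Y$ and $L$, respectively.*

*Proof.* Lemma 3.2 gives finiteness, the inclusion $W(a)\subset L(a)$ for all $a$, and the inclusion $L(a)\subset W(a+\epsilon)$ for $a\le a_0$. Since $\phi(|X(a)|)\subset W(a)\subset L(a)$, we have $X(a)\subset Y(a)$ for all $a$. If $a\le a_0$ and $\sigma\in Y(a)$, then $q_\sigma=\phi(e_\sigma)\in L(a)\subset W(a+\epsilon)$, so $\sigma\in X(a+\epsilon)$ by (2). For $a\le a_0$ we thus have a diagram

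$$\begin{array}{ccccccc}
|X(a)|&\subset&|Y(a)|&\subset&|X(a+\epsilon)|&\subset&|Y(a+\epsilon)|\\
\big\downarrow{\scriptstyle\simeq}&&\big\downarrow&&\big\downarrow{\scriptstyle\simeq}&&\big\downarrow\\
W(a)&\subset&L(a)&\subset&W(a+\epsilon)&\subset&L(a+\epsilon).
\end{array}$$

It commutes because every vertical arrow is a restriction of the single map $\phi$. The marked arrows are homotopy equivalences by Proposition 3.1.

Let $\alpha_a$ be induced by $X(a)\subset Y(a)$, and let $\beta_a$ be induced by $\phi$. Let $\gamma_a$ be induced by $L(a)\subset W(a+\epsilon)$, followed by the inverse of the isomorphism

$$\phi_*:H_*(X(a+\epsilon))\to H_*(W(a+\epsilon)).$$

Inclusions and restrictions of $\phi$ commute with the persistence maps. Hence so does the inverse of $\phi_*$, and so do $\alpha$, $\beta$ and $\gamma$.

By the middle square, $\gamma_a\beta_a$ is induced by $Y(a)\subset X(a+\epsilon)$. The first two compositions are therefore induced by the inclusions in the top row. By the right square, $\beta_{a+\epsilon}\alpha_{a+\epsilon}$ is $\phi_*$ followed by the map induced by $W(a+\epsilon)\subset L(a+\epsilon)$. In the third composition $\phi_*$ cancels against its inverse, leaving the map induced by $L(a)\subset L(a+\epsilon)$. $\square$

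These are the same maps as in [3, Theorem 3.1]. The identities stated there for $Y$ and $L$ are obtained by replacing $a$ with $a-\epsilon$.

## 4 Conclusions

We have proved the interleaving theorem of [3] without quoting a nerve theorem. The argument has three further consequences.

- The proof of Theorem 3.1 only inverts homotopy equivalences. The interleaving therefore holds in the homotopy category of spaces, before homology is taken.

- The computations in [3] use the complex $Z=\operatorname{DensWit}(f,\mathcal A,s)$, where $\sigma\in Z(a)$ if $q_\tau\in L(a)$ for all faces $\tau\subset\sigma$. Our proof of $Y(a)\subset X(a+\epsilon)$ used only that $q_\sigma\in L(a)$. So $X(a)\subset Y(a)\subset Z(a)\subset X(a+\epsilon)$ for $a\le a_0$.

- It is remarked in [3, 4] that the construction extends beyond finite sums. Let $f(x)=\int\rho(x,u)\,d\mu(u)$ for a finite positive measure $\mu\neq0$. By dominated convergence, $f$ is continuous and tends to zero at infinity, and the center $z=f(y)^{-1}\int u\,\rho(y,u)\,d\mu(u)$ is continuous in $y$. Jensen's inequality for integrals gives Lemma 3.1, and the rest of the proof is unchanged.
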